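# Honest Error-Bars for Belief Net Inference When the Structure Is Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

A belief net fitted to data answers queries of the form $Pr\{H=h\mid E=e\}$, and existing error-bars for these answers assume that the correct structure is given. This paper determines how wide error-bars must be when the structure is unknown. We consider nets on $n$ binary variables, with at most three parents per node and all CPtable entries at least $1/100$. Given the node ordering, polynomially many training cases yield short, valid error-bars for every query. Without it, we prove that queries with at most $k$ evidence variables need $\exp(\Theta(\min\{k,n^{1/3}\}))$ cases in the worst case, and that this many suffice. The lower bound comes from two nets whose responses differ by $0.8$, although cases that do not match the evidence are almost useless for telling them apart. The upper bound comes from error-bars that cover all queries simultaneously, and that need only polynomially many cases when few nodes have many children.

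## 1 Introduction

A belief net is valuable because it can answer questions about situations that never occur in its training sample. A query may condition on fifty findings that no recorded patient shares, and the net will still assemble a response from CPtable rows that are each well estimated. Van Allen, Greiner and Hooper [VGH01] showed how to attach error-bars to such a response. When every CPtable entry is supported by a fixed fraction of the $m$ training cases, their bars have width $O(\sqrt{n/m})$, however improbable the evidence. By contrast, the "complete structure" bars, which assume no independencies, have width of order $1/\sqrt{m\,Pr\{e\}}$.

Their analysis takes the structure as given, and the first open problem they list is to compute error-bars when it too is learned from the data. One might expect this to cost little. A net with bounded in-degree and unknown structure can be learned in total variation from a sample of size nearly linear in $n$ [CDKS17]. Moreover, if the CPtable entries are bounded away from zero, every row of every candidate structure receives plenty of data.

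We show that the cost is exponential, and we find the order of the exponent. For up to about $n^{1/3}$ evidence variables, there are nets for which no valid procedure improves on the complete structure bars by more than a constant factor. This remains so when the procedure is told that the truth is one of two specified nets. Beyond $n^{1/3}$ evidence variables the cost stops growing: $\exp(O(n^{1/3}))$ cases suffice for all queries, even those whose evidence has probability $\exp(-\Theta(n))$.

The results also tell a practitioner what removes the difficulty. An expert who supplies only the node ordering reduces the sample size to a polynomial. So does a true net in which few nodes have many children, and our procedure exploits this without being told.

Section 2 fixes notation. Section 3 states the main theorem and proves its upper bound. Section 4 constructs the nets that prove the lower bound. Section 5 discusses earlier work.

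## 2 Belief nets and honest error-bars

All variables take values $\pm1$. Fix $d\ge1$ and $\gamma,\delta\in(0,1/2)$. Let $\mathcal B=\mathcal B(n,d,\gamma)$ be the set of distributions represented by some belief net on $n\ge 2$ nodes with at most $d$ parents per node and all CPtable entries at least $\gamma$. The letters $c,C$ denote positive constants that depend only on $d,\gamma,\delta$ and may change from line to line.

The training data are $m$ independent, complete cases from some $P\in\mathcal B$. A query is a functional $q(P)=P(H=h\mid E=e)$, where $H$ and $E$ are disjoint sets of variables. An interval $I$ computed from the data is an *honest error-bar* for $q$ if, under every $P\in\mathcal B$, it contains $q(P)$ with probability at least $1-\delta$. Any method may be used to compute $I$, including Bayesian averaging over structures. We study

$$W(n,k,m)=\max_{q}\ \inf_{I\text{ honest}}\ \sup_{P\in\mathcal B}\ \mathbb E_P\{\text{width of }I\},$$

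where the maximum is over queries with at most $k$ evidence variables.

Under $P\in\mathcal B$, each variable takes each value with conditional probability at least $\gamma$, given any variables that precede it in a topological order. Hence every assignment to $j$ variables has probability at least $\gamma^j$.

For $P,P'\in\mathcal B$, the function $f=\log(P/P')$ is a multilinear polynomial of degree at most $D=d+1$. Write $\chi_S(x)=\prod_{v\in S}x_v$. Let $|f|_1$ be the sum of the absolute values of the coefficients of $f$, and let $\|f\|_\infty$ be the maximum of $|f|$ on $\{\pm1\}^n$. The log-odds of a response differ by at most $2\|f\|_\infty$ between $P$ and $P'$, so

$$|q(P)-q(P')|\le \|f\|_\infty/2\le |f|_1/2. \tag{1}$$

We also have $\mathrm{KL}(P\|P')=\mathbb E_P\{e^{-f}-1+f\}$. Since $e^{-u}-1+u\ge u^2/(2+|u|)$ and $|f|\le n\log(1/\gamma)$,

$$\mathbb E_Pf^2\le Cn\,\mathrm{KL}(P\|P'). \tag{2}$$

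## 3 The Width of Honest Error-Bars

**Theorem 1** *Suppose that $d\ge3$ and $\gamma\le1/100$, or that $\gamma<1/2$ is arbitrary and $d$ is at least a constant $d_0(\gamma)$. For all $n>k\ge1$ and $m\ge1$, with $\kappa=\min\{k,n^{1/3}\}$,*

$$c\,\min\Big\{1,\frac{e^{c\kappa}}{\sqrt m}\Big\}\ \le\ W(n,k,m)\ \le\ \min\Big\{1,\frac{e^{C\kappa}}{\sqrt m}\Big\}.$$

The upper bound uses the following procedure. Set $\varepsilon=\sqrt{2\log(2n^D/\delta)/m}$. Let $\mathcal C$ consist of those $P'\in\mathcal B$ for which $\mathbb E_{P'}\chi_S$ is within $\varepsilon$ of the sample mean of $\chi_S$ whenever $1\le|S|\le D$. For each query report

$$I_q=\Big[\inf_{P'\in\mathcal C}q(P'),\ \sup_{P'\in\mathcal C}q(P')\Big], \tag{3}$$

or a single point if $\mathcal C$ is empty.

Define the *hub index* of a net as the least integer $s\ge1$ such that at most $s^2$ nodes have more than $s$ children. A naïve Bayes net has hub index 1. As there are at most $dn$ arcs, we always have $s\le\lceil(dn)^{1/3}\rceil$.

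**Theorem 2** *Let the data come from a net in $\mathcal B$ with hub index $s$. With probability at least $1-\delta$, simultaneously for all queries, $I_q$ contains $q(P)$ and has width at most $n^Ce^{Cs}/\sqrt m$. For every data set, the widths are at most $e^{Cn^{1/3}}/\sqrt m$.*

We must show that a log-likelihood ratio that is small on average is small everywhere. The difficulty is that later variables can react to earlier ones and cancel their contributions. The first lemma limits this cancellation.

**Lemma 1** *Let $Y_1,\dots,Y_{s^2}$ be random signs, each taking each value with conditional probability at least $\gamma$ given its predecessors. Every multilinear $f$ of degree at most $D$ satisfies $\|f\|_\infty\le e^{Cs}\,\mathbb E|f(Y)|$.*

**Proof.** Assume $f\neq0$. Choose $\beta\ge1$ so that every coefficient of a univariate polynomial of degree at most $D$ is bounded by $\beta$ times its maximum modulus on $[-1,1]$. Scaling a group of variables by a common factor gives the following *extraction rule*: on a box centred at the origin, taking the part of a polynomial with a specified degree in that group increases the supremum norm by at most a factor $\beta$. Put $\lambda=8\beta^3D^2$.

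Divide the variables into $s$ consecutive blocks of length $s$, and append a dummy block of fair coins. At stage $b$ the first $b$ blocks have been revealed. Let $g$ be $f$ with their values substituted. Let $\|\cdot\|_b$ be the supremum norm on the box where the variables of block $b+i$ range over $[-\lambda^i,\lambda^i]$. Write $g_j$ for the homogeneous part of $g$ of degree $j$, and $M_j=\|g_j\|_b$.

Say that $j$ *leads* if $M_j>0$ and $M_j\ge M_i$ for all $i>j$. At stage 0, an index maximizing $M_j$ leads and has $M_j\ge\|f\|_\infty/(D+1)$. We follow a leading index through the stages.

Suppose that $j$ leads and that we reveal $r\in\{1,2\}$ more blocks. Primes denote the new values of the $M_i$. Let $g_{i,u}$ be the part of $g$ with degree $u$ in these $r$ blocks and degree $i$ in the later ones. By extraction, $\|g_{i,u}\|_b\le\beta M_{i+u}$. By homogeneity, after substituting any signs, the norm of $g_{i,u}$ at the new stage is at most $\lambda^{-u-ri}\|g_{i,u}\|_b$. Summing over $u$ gives

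$$M_i'\le2\beta\lambda^{-ri}M_j\qquad(i\ge j). \tag{4}$$

*Free step.* Suppose that, with $r=1$, we have $\|g_{j,0}\|_b\ge M_j/2$. Reveal one block. Whatever its values,

$$M_j'\ge\lambda^{-j}M_j\Big(\frac12-\sum_{u\ge1}\beta\lambda^{-u}\Big)\ge\frac{\lambda^{-j}M_j}4.$$

By (4) and $\lambda\ge8\beta$, the index $j$ still leads. This case always applies when $j=0$.

*Forced step.* Otherwise, the monomials of $g_j$ that involve the next block form a polynomial of norm greater than $M_j/2$. Split it according to the degrees $u\ge1$ and $u'\ge0$ in the next two blocks. There are at most $D^2$ pieces, so some piece $\pi$ has $\|\pi\|_b\ge M_j/(2D^2)$. Its degree in the later variables is $i=j-u-u'<j$.

Let the two blocks range over $[-1,1]$ and the later variables over the box of stage $b+2$. The supremum of $|\pi|$ on this set is

$$\lambda^{-u-2u'-2i}\|\pi\|_b=\lambda^{u-2j}\|\pi\|_b\ge\lambda^{1-2j}\|\pi\|_b .$$

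Now $\pi$ is obtained by two extractions from the part of $g$ with degree $i$ in the later variables. Hence some value $y$ of the two blocks gives

$$M_i'\ge\frac{\lambda^{1-2j}M_j}{2D^2\beta^2}=4\beta\lambda^{-2j}M_j.$$

By multilinearity we may take $y$ to be a sign vector. Reveal both blocks, and call the step successful if they equal $y$. This has conditional probability at least $\gamma^{2s}$. On success, (4) shows that an index maximizing $M'$ is smaller than $j$. It leads, and we follow it.

Each successful forced step lowers the index, so at most $D$ are needed. They all succeed with probability at least $\gamma^{2sD}$. There are at most $s$ steps of either kind before $g$ becomes constant, and each reduces the value being followed by at most a factor $\lambda^{2D}$. At the end only the index 0 can lead, and $M_0=|f(Y)|$. Therefore

$$\mathbb E|f(Y)|\ge(\gamma/\lambda)^{2sD}\|f\|_\infty/(D+1).\qquad\square$$

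**Lemma 2** *If $P\in\mathcal B$ has hub index $s$, every multilinear $f$ of degree at most $D$ satisfies $|f|_1\le n^Ce^{Cs}\,\mathbb E_P|f|$.*

**Proof.** Call a node a hub if it has more than $s$ children. The hubs, in topological order and padded with fair coins, satisfy the hypothesis of Lemma 1. Write $f=\sum_U\chi_Uf_U$, where $U$ ranges over sets of at most $D$ non-hubs and $f_U$ depends only on hubs.

The derivative $\partial_Uf=\sum_{U'\supseteq U}\chi_{U'\setminus U}f_{U'}$ is a signed average of the values of $f$ obtained by flipping subsets of $U$. Flipping a non-hub changes at most $s+1$ factors of $P(x)$, each by a ratio of at most $1/\gamma$. So $\mathbb E_P|\partial_Uf|\le\gamma^{-D(s+1)}\mathbb E_P|f|$. Lemma 1 now gives

$$\|f_U\|_\infty\le e^{Cs}\,\mathbb E_P|f_U|\le e^{Cs}\Big(\gamma^{-D(s+1)}\mathbb E_P|f|+\sum_{U'\supsetneq U}\|f_{U'}\|_\infty\Big).$$

Downward induction from $|U|=D$ takes $D+1$ steps and bounds every $\|f_U\|_\infty$ by $n^Ce^{Cs}\mathbb E_P|f|$. The same bound holds for each of the at most $n^D+1$ coefficients of $f$. □

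**Proof of Theorem 2.** By Hoeffding's inequality and a union bound, $P\in\mathcal C$ with probability at least $1-\delta$. On this event every $I_q$ contains $q(P)$.

Take any $P,P'\in\mathcal C$, let $s$ be the hub index of $P$, and put $f=\log(P/P')$. Lemma 2 and (2) give

$$|f|_1^2\le\Lambda\,\mathrm{KL}(P\|P'),\qquad\Lambda=n^Ce^{Cs}. \tag{5}$$

Since $\mathbb E_{P'}f\le0$, the definition of $\mathcal C$ gives

$$\mathrm{KL}(P\|P')\le\mathbb E_Pf-\mathbb E_{P'}f\le2\varepsilon|f|_1.$$

Thus $|f|_1\le2\Lambda\varepsilon$, and by (1) every $I_q$ has width at most $2\Lambda\varepsilon$. Taking $P$ to be the truth proves the first claim. Taking it to be any member of $\mathcal C$ proves the second. □

**Proof of the upper bound in Theorem 1.** Theorem 2 gives $W\le e^{Cn^{1/3}}/\sqrt m$. Alternatively, apply Hoeffding's interval to the $N$ cases that match the evidence. It is honest and has width at most $C/\sqrt{N+1}$. As $N$ is binomial, $\mathbb E\{1/(N+1)\}\le1/(mP(e))\le1/(m\gamma^k)$. Hence $W\le e^{Ck}/\sqrt m$. Finally, $[0,1]$ is honest. □

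**Known Ordering:** Suppose a topological order is given, and restrict $\mathcal C$ to nets consistent with it. Let $\Delta_v$ be the largest difference between the conditional probabilities that $P$ and $P'$ assign to $X_v=1$, over assignments to the at most $2d$ parents involved. The chain rule and Pinsker's inequality give $\mathrm{KL}(P\|P')\ge2\gamma^{2d}\sum_v\Delta_v^2$. Node $v$ contributes to $f$ a function of at most $2d+1$ variables bounded by $\Delta_v/\gamma$, so $|f|_1\le C\sum_v\Delta_v$. Hence (5) holds with $\Lambda=Cn$, and all widths are at most $Cn\sqrt{(\log n)/m}$.

**Forests:** If the true net has in-degree one, (5) holds with $\Lambda=n^C$ even when the ordering is unknown. Put $\xi_v=x_v-\mathbb E\{X_v\mid\text{parent}\}$. This is affine, has $|\xi_v|_1\le2$, and has conditional variance at least $2\gamma$. Averaging out the variables from last to first never raises the degree, so

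$$f=\mathbb Ef+\sum_v\xi_vg_v,$$

where each $g_v$ is a polynomial of lower degree in the variables preceding $v$. The terms are orthogonal, so $\sum_v\mathbb Eg_v^2\le\mathbb Ef^2/(2\gamma)$. Induction on the degree and Cauchy–Schwarz give $|f|_1^2\le(Cn)^D\mathbb Ef^2$. Now apply (2).

**Computational Issues:** These bounds concern the amount of data. Computing (3) involves optimization over structures and parameters, and we do not claim an efficient algorithm. The lower bound below holds with unlimited computation.

## 4 Two Nets That the Data Cannot Separate

**Theorem 3** *For every sufficiently large $k$ there are $n=O(k^3)$ and a query $q(P)=P(H=1\mid E=e)$ with the following properties. In all the nets below, $E$ consists of $k$ independent fair coins.*

*(a) There are $P,P'\in\mathcal B(n,3,1/100)$ with $q(P')-q(P)\ge0.8$, whose conditional distributions given $E\ne e$ are within $3^{-k}$ in total variation.*

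*(b) For each $\tau\in(0,1]$ there are $P,P'\in\mathcal B(n,3,1/100)$ with $q(P')-q(P)\ge\tau/120$ and $\mathrm{KL}(P\|P')\le\tau^22^{-k}$.*

*For any $\gamma<1/2$ the same holds in $\mathcal B(n,d_0(\gamma),\gamma)$, with $n=O_\gamma(k^3)$ and both gaps divided by a constant depending on $\gamma$.*

We first build a weighted sum $\Phi$ of noisy nodes that nearly vanishes unless $E=e$. We then build two nets whose log-likelihood ratio has $\Phi$ as a factor. Throughout, $e=(1,\dots,1)$ and $K$ is the least power of two that is at least $10^6k$.

### 4.1 Reliable computation inside a belief net

We use von Neumann's multiplexing [Neu56]. A *noisy* node computes a Boolean function of its parents and flips the result with probability $0.01$. A *bundle* is a list of $K$ nodes. It *carries* a bit if at most $0.04K$ of its nodes differ from that bit.

Some parents will be chosen independently and uniformly from a bundle. For now, probabilities include this random wiring. The nodes of each new layer are then independent given everything constructed earlier. There are three operations.

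- **Read.** Make $K$ noisy copies of a node or a constant.
- **NAND.** Given two bundles, make $K$ noisy NAND nodes, each with one random parent from each bundle. Then make $K$ noisy majority nodes, each with three random parents from the NAND layer.
- **Emit.** Make one noisy copy of a random member of a bundle.

Suppose the input bundles carry their bits. Each NAND node is wrong with probability at most $0.09$. If at most $0.1K$ of them are wrong, each majority node is wrong with probability at most $3(0.1)^2-2(0.1)^3+0.01=0.038$. By Hoeffding's inequality, a Read or NAND therefore fails to produce a bundle carrying the correct bit with probability at most $2e^{-2K(0.002)^2}\le2e^{-8k}$. An emitted node is wrong with probability at most $0.05$.

Thus a Boolean circuit can be simulated with $O(K)$ nodes per gate, in-degree three, and failure probability $O(e^{-8k})$ per gate.

We need two standard circuits of size $O(K)$. A balanced tree of binary adders counts the ones among $K$ bits, using $\sum_iO(iK/2^i)$ gates. A number of size $O(K)$ can be converted from binary to unary by recursion on its leading bit, using $O(K+K/2+\cdots)$ gates.

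### 4.2 A weighted sum that detects the evidence

**Lemma 3** *There is a net in $\mathcal B(O(k^3),3,1/100)$ containing $E$ and nodes $O=(O_{j,i})$, $1\le j\le2k$, $1\le i\le K$, such that*

$$\Phi=\frac1K\sum_{j=1}^{2k}2^{-j}\sum_{i=1}^KO_{j,i}$$

*satisfies $|\Phi|\le1$ always and, with probability at least $1-8^{-k}$,*

$$\big|\Phi-\tfrac14\mathbf 1\{E=e\}\big|\le4^{-k}. \tag{6}$$

**Proof.** At level $j$, a circuit computes $K$ signs with a target sum $t_j$ and emits them as $O_{j,1},\dots,O_{j,K}$. Let $S_j$ be the sum actually emitted. The targets are

$$t_1=\frac K2\mathbf 1\{E=e\},\qquad t_{j+1}=2(t_j-S_j).$$

The first circuit reads $E$. Each later circuit reads the preceding level's emitted nodes and also uses the bundles carrying their intended values. The targets are even, so they are attainable whenever $|t_j|\le K$; otherwise let the circuit output any fixed signs. Each level needs $O(K)$ gates, giving $O(kK^2)=O(k^3)$ nodes in all.

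Except with probability $O(k^2e^{-8k})\le8^{-k}$, all bundles are correct and at most $K/4$ emitted nodes are wrong at each level. On this event, induction gives $|t_j-S_j|\le K/2$ and $|t_{j+1}|\le K$. Since $2^{-j}S_j=2^{-j}t_j-2^{-j-1}t_{j+1}$, the sum telescopes:

$$K\Phi=t_1/2-2^{-2k-1}t_{2k+1}.$$

This gives (6). Finally, fix a wiring whose failure probability is no larger than the average. □

### 4.3 A root and a leaf that can almost be exchanged

Let $0<\eta\le\eta_0=K^{-1/4}/4$. Form a binary tree whose leaves are the nodes $O_{j,i}$, with $O_{j,i}$ at depth at most $j+\log_2K$. To do so, put a complete binary tree over each level and attach these trees along a path. Call the top node $Z$.

Give leaf $O_{j,i}$ the weight $\eta2^{-j}/K$. Give an internal node $T$, lying directly above $U$ and $V$, the weight $w_T=2^{1/4}(w_U+w_V)$. The largest weight is

$$w_Z\le\eta K^{1/4}\sum_{j\ge1}2^{-3j/4}\le2\eta K^{1/4}\le\tfrac12.$$

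Our *gadget* consists of a new fair root $A$, the internal nodes of this tree, and one more node $B$. Each internal node $T$ has parents $U,V,A$. With $w=w_T$ and $\ell=w_UU+w_VV$, its CPtable is defined by

$$p(1\mid U,V,A=-1)=\frac{e^\ell-e^{-w}}{e^w-e^{-w}},$$

$$p(t\mid U,V,A=1)=e^{wt-\ell}\,p(t\mid U,V,A=-1). \tag{7}$$

The first formula says that $e^{wT}$ has mean $e^\ell$ when $A=-1$, so the row (7) sums to one. Since $|\ell|\le2^{-1/4}w$, the mean value theorem shows that both entries for $A=-1$ are at least $e^{-2w}(1-2^{-1/4})/2$. Passing to $A=1$ loses at most another factor $e^{2w}$. All entries are therefore at least $e^{-2}(1-2^{-1/4})/2>0.01$.

The node $B$ has the single parent $Z$, with $p(b\mid Z)=e^{w_ZZb/2}/(2\cosh(w_Z/2))$. These entries exceed $1/3$.

Multiply the ratios $e^{wT-\ell}$ in (7) over all internal nodes. Every internal node other than $Z$ appears in the exponent once with each sign, so the product is $\exp(w_ZZ-\eta\Phi)$. Writing $\mathbf t$ for the values of the internal nodes, the joint law of the gadget is therefore

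$$p(a,\mathbf t,b\mid O)=M(\mathbf t,O)\,\exp\Big(\frac{w_ZZ(a+b)}2-\frac{\eta\Phi a}2\Big) \tag{8}$$

for some function $M$. Apart from the term containing $\Phi$, this is symmetric in $a$ and $b$.

The root $A$ is independent of $(E,O)$. Let $\mu=\mathbb E\{B\mid O\}=\mathbb E\{B-A\mid O\}$. By (8), the outcome $(A,B)=(-1,1)$ is $e^{\eta\Phi}$ times as likely as $(1,-1)$. Hence

$$\mu=2\,Pr\{A\ne B\mid O\}\tanh(\eta\Phi/2).$$

As $Pr\{A\ne B\mid O\}\ge1/3$, we obtain

$$|\mu|\le\eta|\Phi|,\qquad\text{and}\qquad\mu\ge\eta/16\ \text{ if }\Phi\ge1/5. \tag{9}$$

### 4.4 The two nets

**Proof of Theorem 3 for $\gamma=1/100$.** To build $P$, attach $J=K+1$ copies of the gadget to the net of Lemma 3, all sharing the same leaves $O$. To build $P'$, exchange the names $A_i$ and $B_i$ in every copy. Thus in $P'$ the root is $B_i$, and $A_i$ is the child of $Z_i$. To both nets we will append the same circuit, which reads $\mathbf A=(A_1,\dots,A_J)$ and emits $H$.

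*Closeness.* The factors belonging to Lemma 3 and to the final circuit cancel in $P/P'$. By (8),

$$f=\log\frac P{P'}=\frac{\eta\Phi}2\sum_{i=1}^J(B_i-A_i). \tag{10}$$

Lemma 3 gives $\mathbb E\Phi^2\le2^{-k}+8^{-k}+16^{-k}\le2\cdot2^{-k}$. So by (9),

$$\mathrm{KL}(P\|P')=\frac{J\eta}2\,\mathbb E\{\Phi\mu\}\le J\eta^22^{-k}. \tag{11}$$

Since $E$ has the same law in both nets, $f$ is also the log-likelihood ratio given $E\ne e$. The total variation distance between these conditional laws is at most

$$\mathbb E_P\{|f|\mid E\ne e\}\le J\eta\,(4^{-k}+2\cdot8^{-k})\le3^{-k}$$

for large $k$.

*The final circuit.* Let $\nu$ and $\nu'$ be the laws of $\mathbf A$ given $E=e$ under $P$ and $P'$. Then $\nu$ is uniform, while $\nu'$ is a mixture, over $O$, of independent signs with mean $\mu$.

Let $g(\mathbf a)=1$ if $\nu'(\mathbf a)>\nu(\mathbf a)$, and $g(\mathbf a)=-1$ otherwise. This depends only on the number of ones in $\mathbf a$, so it has a circuit of size $O(K)$. Read $\mathbf A$, simulate this circuit, and emit its output as $H$. Averaged over the wiring, $H=g(\mathbf a)$ with probability at least $0.94$ for every input $\mathbf a$. Some fixed wiring therefore achieves

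$$q(P')-q(P)\ge0.88\,\mathrm{TV}(\nu,\nu'). \tag{12}$$

The gadgets use $O(JkK)$ nodes and the final circuit uses $O(K^2)$, so $n=O(k^3)$.

*The gap.* By Lemma 3 and (9), given $E=e$ we have $\mu\ge\eta/16$ with probability at least $1-4^{-k}$. We always have $|\mu|\le\eta$.

For (a), take $\eta=\eta_0$, so that $\eta\sqrt J\to\infty$. By Chebyshev's inequality, the probability of $\sum_iA_i>J\eta/32$ tends to 0 under $\nu$ and to 1 under $\nu'$. Now apply (12).

For (b), take $\eta=\tau/\sqrt J\le\eta_0$. Then (11) gives the required KL bound. Let $\frac12+\psi(\mu)$ be the probability that $J$ independent signs of mean $\mu$ have a positive sum. As $J$ is odd, $\psi$ is an odd function, with

$$\psi'(\mu)=\psi'(0)(1-\mu^2)^{(J-1)/2},\qquad\psi'(0)=\frac J{2^J}\binom{J-1}{(J-1)/2}\ge\frac{\sqrt J}3.$$

For $|\mu|\le J^{-1/2}$ this derivative lies between $\psi'(0)/2$ and $\psi'(0)$. For large $k$ it follows that

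$$\mathrm{TV}(\nu,\nu')\ge\mathbb E\{\psi(\mu)\mid E=e\}\ge\psi'(0)\,\eta\Big(\frac{1-4^{-k}}{32}-4^{-k}\Big)\ge\frac\tau{99}.$$

By (12), the gap is at least $\tau/120$. □

**Proof of Theorem 3 for arbitrary $\gamma$.** Fix an integer $a\ge2$ with $1/a\le1-2\gamma$. Let a noisy node be correct with probability $(1+1/a)/2$, and replace $10^6$ by a sufficiently large constant depending on $a$. Three changes are needed.

*Bundles.* A bundle now carries a sign if its average times that sign is at least $1/(2a)$. For a large odd constant $r$, the majority of $r$ random members decodes it with error at most $0.01$. NAND becomes a single layer of noisy nodes, each decoding both inputs. An emitted node decodes one bundle. The mean of either kind of node, times the correct sign, lies in $[0.96/a,1/a]$. Hoeffding's inequality gives the same failure bounds as before, and gives $|aS_j-t_j|\le K/2$ outside the failure event.

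*The sum.* Replace $S_j$ by $aS_j$ in the targets and in $\Phi$, and multiply the leaf weights by $a$. Then (6) still holds, and $|\Phi|\le a$.

*The tree.* Choose an integer $L$ with $\rho=2^{L/4}\ge4a$. Merge each $L$ consecutive layers of the tree into one. An internal node now has at most $2^L$ inputs $U$. Put $w_T=\rho\sum_Uw_U$ and $\ell=\sum_Uw_UU$. Then $w_Z\le2a\rho\eta K^{1/4}$, and every gadget entry is within $1/(2\rho)+O(w_Z)$ of $1/2$. All entries are thus at least $\gamma$ if $\eta_0$ is a small enough constant multiple of $K^{-1/4}$.

Equations (8)–(10) are unchanged. The contributions of the failure event grow by at most a factor $a^2$, which is harmless for large $k$. The constant in (12) becomes $0.88/a$. The in-degree is at most $d_0=\max\{2r,2^L+1\}$. □

**Proof of the lower bound in Theorem 1.** Let the construction use at most $C_0k^3$ nodes, and put $k'=\min\{k,\lfloor(n/C_0)^{1/3}\rfloor\}$. Suppose first that $k'$ is large enough for Theorem 3, so that $k'\ge c\kappa$. Take the pair in part (b), padded with isolated nodes, with

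$$\tau=\min\big\{1,(1-2\delta)\sqrt{2^{k'}/m}\big\}.$$

By Pinsker's inequality, the two laws of the training sample are within $(1-2\delta)/\sqrt2$ in total variation. Under $P$, an honest interval therefore contains both responses with probability at least $(1-2\delta)(1-1/\sqrt2)$. Its expected width is at least $c\tau$, as required.

Otherwise $\kappa$ is bounded. Use the same argument with $k'=0$, letting $H$ be an isolated node of mean 0 under $P$ and mean $(1-2\gamma)\tau/2$ under $P'$. The divergence is at most $\tau^2$, and we obtain $W\ge c/\sqrt m$. □

### 4.5 Discussion

On the nets of Theorem 3(b), the forced width is $c\min\{1,1/\sqrt{mP(e)}\}$. Up to a constant, one can do no better than discard every case that fails to match the evidence. Learning a structure and then treating it as known hides this uncertainty.

**Corollary** *Choose a structure of in-degree at most three from the data, by any rule, and compute the interval of [VGH01] with a uniform prior and a fixed credibility level. Let $k\to\infty$ with $k^4\le m\le2^{k/2}$. Under both nets of Theorem 3(a), the width tends to zero in probability. Under at least one of them, the coverage is at most $1/2+o(1)$.*

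**Proof.** By Equation 6 of [VGH01], the squared width is at most a constant times

$$\sum_v\sum_{x,u}\frac{\{p_v(h,x,u\mid e)-p(h\mid e)\,p_v(x,u\mid e)\}^2}{\alpha_{v,x|u}}.$$

Here $p$ is the fitted net, $(x,u)$ assigns values to $v$ and its parents, and $\alpha_{v,x|u}$ is one plus the count of that assignment. Each numerator is at most $p_v(x,u\mid e)$, so the sum is at most $n/\min\alpha_{v,x|u}$.

With probability tending to one, every assignment to at most four variables occurs at least $cm$ times. The width is then $O(\sqrt{n/m})=o(1)$, so the interval cannot contain both responses. The two sample laws are within $m(2^{-k}+3^{-k})=o(1)$ in total variation. Hence the two coverages sum to at most $1+o(1)$. □

These are worst-case statements about a specified query. The nets are finely tuned, contain some exponentially weak arcs, and involve large constants. The results do not say that a net drawn from a diffuse prior behaves this way. Nor do they concern error averaged over evidence drawn from $P$, which is controlled by total variation.

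## 5 Related Work

The error-bars of [VGH01] were developed further in [VSGH08]. Hooper [Hoo08] studies their exact distribution theory, and Hooper et al. [HAGH09] improve the mean and variance approximations. All of these take the structure as given.

Friedman and Yakhini [FY96], Dasgupta [Das97] and Canonne et al. [CDKS17] bound the sample size needed to learn a net in KL divergence or total variation. Our known-ordering bound uses the chain rule argument familiar from that literature. Greiner, Grove and Schuurmans [GGS97] argue that a net should instead be judged by its responses to queries. Bresler and Karzand [BK20] and Boix-Adserà, Bresler and Koehler [BBK21] obtain guarantees for small marginals of tree-structured Ising models. Theorem 3 shows that accuracy in distribution and accuracy on a query are exponentially far apart at in-degree three, even with no small CPtable entries.

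The closest upper bounds are those of Abbeel, Koller and Ng [AKN05] and Klivans and Meka [KM17]. Their analyses require each variable to remain uncertain given *all* the others. A node with $n$ children can be determined by them up to error $e^{-cn}$, so those bounds can be exponential in $n$ on our class. Lemma 1 needs uncertainty only given the *earlier* variables, which is the condition of Santha and Vazirani [SV86].

Santhanam and Wainwright [SW12] prove exponential lower bounds for recovering an Ising graph, using strongly coupled cliques in which some pairs of values almost never occur. In our nets every assignment to a bounded set of variables has constant probability, and the graph need not be recovered. Robins et al. [RSSW03] show that causal effects cannot in general be estimated uniformly when the structure is unknown, and Zhao [Zha26] studies the length of honest intervals after causal discovery. Our target is an ordinary conditional probability, so no question of causal identification arises.

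Several tools are borrowed. Section 4.1 follows the theory of noisy circuits [Neu56, DO77, Pip85]. The feedback in Lemma 3 resembles error correction in analog-to-digital conversion [DDGV06]. Bounding interval length by a two-point comparison is standard [Low97]. To our knowledge, Lemma 1, the exchange gadget and the three theorems are new.

## 6 Conclusion

**Further Extensions:** In-degree one has polynomial sample complexity and in-degree three does not; we have not settled in-degree two. Also open are the constants in the exponent, the case of fixed in-degree with $\gamma$ very close to $1/2$, and efficient computation of the intervals (3).

**Contributions:** This paper determines, up to constants in the exponent, the worst-case cost of honest error-bars when a belief net's structure must be learned. For queries with at most $k$ evidence variables, the sample size is $\exp(\Theta(\min\{k,n^{1/3}\}))$, against a polynomial when the node ordering is known. The cost arises only when an unknown ordering is combined with many nodes that have many children. The intervals (3) are honest over the whole class and become short with polynomially many cases whenever the true hub index is $O(\log n)$.
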